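\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\ff}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\ind}{\mathbb I}
\DeclareMathOperator{\Var}{var}

\title{Discrete Integration over the Hypergrid\\ to Any Accuracy from Approximate Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Maity, Mazumdar and Pal showed that the sum of a nonnegative function on $\{0,\dots,q-1\}^n$ can be approximated within a factor $4+O(1/q)$, given an oracle that maximizes the function exactly under linear inequality constraints over $\ff_q$. If the oracle is only guaranteed to come within a factor $\kappa$ of the maximum, the guarantee of this method is multiplied by $\kappa$.

We show that the quality of the oracle places no limit on accuracy, and we determine its effect on the number of calls. Let $N=n\log q$ and $B=\kappa/\epsilon^2$. For every weight function and every $\kappa\ge1$, relative error $\epsilon$ is achieved with probability $1-\delta$ by $O(NB\log\frac1\delta)$ calls made in one parallel round. With adaptivity, $O(B+N/\log(2+N/B))$ calls suffice for constant $\delta$. The calls have the original variables, objective and type of constraint. Both bounds are optimal up to absolute constants, unless they are already exponential in $N$, even among algorithms that may optimize over arbitrary subsets.
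\end{abstract}

\section{Introduction}
The \emph{discrete integration} problem asks for the sum
\[
Z=\sum_{\sigma\in\Omega}w(\sigma)
\]
of a weight function $w:\Omega\to[0,\infty)$ over an exponentially large set. We take $\Omega$ to be the hypergrid $\ff_q^n$. A standard example is the partition function of the $q$-state Potts model on $n$ vertices. Exact evaluation is \#P-hard, but Stockmeyer \cite{stockmeyer} showed that every \#P function can be approximated with random hashing and an NP-oracle.

The \texttt{WISH} algorithm of Ermon, Gomes, Sabharwal and Selman \cite{wish} applies hashing to arbitrary weights. It maximizes $w$ under random parity constraints and gives a $16$-approximation for $q=2$. Maity, Mazumdar and Pal \cite{mmp} treat larger alphabets with a MAX-oracle for
\begin{equation}\label{eq:max}
\max\{w(\sigma):\ \sigma\in\ff_q^n,\ A\sigma+b\prec s\},
\end{equation}
where $\prec$ is a fixed ordering of $\ff_q$, applied in every coordinate. Their main theorem states that for $q>2$ and $1\le r\le\lfloor(q-1)/2\rfloor$, the algorithm \texttt{MB-WISH} gives a $(q/r)^2$-approximation with probability $1-\delta$. The best choice of $r$ gives the factor $4+O(1/q)$ with $O(q^2 n\log q\,\log(n/\delta))$ calls.

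That theorem assumes that \eqref{eq:max} is solved exactly, although solvers are often stopped before they prove optimality. We consider a solver that is stopped once its optimality gap is at most $\kappa$. A \emph{$\kappa$-MAX-oracle} returns a feasible configuration whose weight is at least $1/\kappa$ times the maximum, together with that weight. Its choice among such configurations may be adversarial.

\medskip
\noindent\textbf{Limitations of the known approaches.}
Accuracy $1+\epsilon$ is not new in itself, but the known routes to it do not apply to this oracle.
\begin{itemize}
\item (Use the answers as they are.) With a $\kappa$-MAX-oracle, \texttt{WISH} gives a $16\kappa$-approximation \cite{wish}, and the same argument gives $(q/r)^2\kappa$ for \texttt{MB-WISH}. The adaptive variant \texttt{AdaWISH} \cite{adawish} saves calls on favorable instances, but its guarantee is still a constant factor.
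\item (Take powers.) One can integrate $w(\sigma_1)\cdots w(\sigma_k)$ over $\Omega^k$ and take a $k$th root \cite{wish}. This multiplies the number of variables by $k$. It also needs a better solver, since ratio $\kappa$ for the product yields ratio $\kappa^{1/k}$ for $w$.
\item (Encode the weights as constraints.) Reductions to unweighted counting \cite{weightmc,dual,deweight} use a description of $w$ and pose a different problem to the solver.
\item (Assume bounded tilt.) \texttt{WeightMC} \cite{weightmc} achieves accuracy $1+\epsilon$ for black-box weights, at a cost linear in the \emph{tilt}, the ratio of the largest to the smallest positive weight. This is the closest precedent for our results: if the tilt is at most $\kappa$, a solver that finds any feasible point of positive weight is a $\kappa$-MAX-oracle. However, the tilt of a Potts model is typically exponential in $n$.
\end{itemize}

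\noindent\textbf{Our contributions.}
Throughout, $0<\epsilon\le1/2$, $0<\delta\le1/4$, $\log$ is to base two, and
\[
N=n\log q,\qquad B=\kappa/\epsilon^2 .
\]
An \emph{$(\epsilon,\delta)$-estimate} is a random $\hat Z$ with $\Pr(|\hat Z-Z|>\epsilon Z)\le\delta$. We give two algorithms that compute one from any $\kappa$-MAX-oracle, for every $w$ and every prime power $q\ge2$. All our implied constants are absolute.
\begin{center}\small
\begin{tabular}{llll}
\toprule
Algorithm & Guarantee & Number of calls & One round\\
\midrule
\texttt{WISH} \cite{wish}, $q=2$ & factor $16\kappa$ & $O(n\log n\log\frac1\delta)$ & yes\\[2pt]
\texttt{MB-WISH} \cite{mmp} & factor $(4+O(1/q))\kappa$ & $O(q^2N\log\frac n\delta)$ & yes\\[2pt]
\texttt{Chain-WISH} (Theorem~\ref{thm:chain}) & $1\pm\epsilon$ & $O(NB\log\frac1\delta)$ & yes\\[2pt]
\texttt{Tree-WISH} (Theorem~\ref{thm:tree}) & $1\pm\epsilon$ & $O\big((B+\frac{N}{\log(2+N/B)})\log\frac1\delta\big)$ & no\\
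\bottomrule
\end{tabular}
\end{center}
Theorem~\ref{thm:lower} gives matching lower bounds whenever $B\log\frac1\delta\le q^{n/2}$. \texttt{Chain-WISH} is optimal among one-round algorithms, jointly in $n,q,\kappa,\epsilon$ and $\delta$. \texttt{Tree-WISH} is optimal among all algorithms, jointly in $n,q,\kappa$ and $\epsilon$, for constant $\delta$. If $B\ge N$, it is optimal in $\delta$ as well, and the complexity $\Theta(\kappa\epsilon^{-2}\log\frac1\delta)$ does not depend on the dimension. At fixed accuracy, an oracle with ratio as poor as $N^{0.99}$ needs only a constant factor more calls than an exact one.

For $\kappa=1$, \texttt{Tree-WISH} uses only the optimal values of \eqref{eq:max}. It therefore improves both the factor and the number of calls in the theorem of \cite{mmp}, with the same oracle.

\medskip
\noindent\textbf{Organization.}
Section~\ref{sec:back} sets up the hash constraints and explains the ideas. Sections~\ref{sec:chain} and~\ref{sec:tree} analyze the two algorithms and can be read independently. Section~\ref{sec:lower} proves the lower bounds.

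\section{Background and our techniques}\label{sec:back}
The ordering of the field is a free choice in \cite{mmp}, and we use the natural one. Write $q=p^e$ with $p$ prime, identify $\ff_q$ with $\{0,\dots,p-1\}^e$ through a basis, and list it lexicographically as $\alpha_0\prec\dots\prec\alpha_{q-1}$. Put
\[
r=\lfloor p/2\rfloor\, q/p,\qquad \rho=r/q\in[1/3,1/2],\qquad t=1/\rho\in[2,3].
\]
A \emph{cell} is the feasible set of an instance of \eqref{eq:max}. The whole space, singletons and intersections of cells are cells. A \emph{random constraint} is a cell
\[
H=\{\sigma:\langle a,\sigma\rangle+b\prec\alpha_r\}
\]
with $a\in\ff_q^n$ and $b\in\ff_q$ uniform and independent. Its complement is the cell $\{\sigma:\langle a,\sigma\rangle+b-\alpha_r\prec\alpha_{q-r}\}$. A \emph{random $i$-cell} is the intersection of $i$ independent random constraints. This is the multi-bin construction of \cite{mmp}.

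Formally, a $\kappa$-MAX-oracle is a map, fixed before the algorithm runs, from descriptions of cells to answers. If the cell $S$ has a point of positive weight, the answer is a pair $(\tau,w(\tau))$ with $\tau\in S$ and $w(\tau)\ge\kappa^{-1}\max_S w$. Otherwise the answer is the weight $0$, with no configuration. The algorithm knows $\kappa$ and sees $w$ only through the oracle. We measure cost by the number of calls.

\begin{lemma}\label{lem:hash}
Let $X\subseteq\Omega$, let $H$ be a random constraint, and let $S$ be a random $i$-cell.
\begin{enumerate}
\item[(a)] The events $\sigma\in S$ have probability $\rho^i$ and are pairwise independent. Thus $|S\cap X|$ has mean $\mu=\rho^i|X|$ and variance $(1-\rho^i)\mu$. It is nonzero with probability at most $\mu$, and zero with probability at most $1/\mu$.
\item[(b)] $H$ separates two given distinct points with probability at least $4/9$.
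\item[(c)] If $\sigma\notin X$, then conditionally on $\sigma\in H$, the variable $|H\cap X|$ has mean $\rho|X|$ and variance at most $(1-\rho)|X|$.
\end{enumerate}
\end{lemma}
\begin{proof}
The values of a uniform affine function at two distinct points are uniform and independent. With the inequalities of Markov and Chebyshev this gives (a), as in \cite{mmp}. The probability in (b) is $2\rho(1-\rho)$. The mean in (c) follows from pairwise independence. Conditioning on an event of probability $\rho$ multiplies $\E(|H\cap X|-\rho|X|)^2$ by at most $1/\rho$, which gives the variance.
\end{proof}

For $u>0$ let $X_u=\{\sigma:w(\sigma)\ge u\}$ and $T(u)=|X_u|$. Then
\begin{equation}\label{eq:tail}
\int_0^\infty T(u)\,du=Z,\qquad \int_0^\infty T(u/\kappa)\,du=\kappa Z,\qquad u\,T(u/\kappa)\le\kappa Z .
\end{equation}
\texttt{WISH} and \texttt{MB-WISH} estimate the area under $T$ by treating the oracle's answers as quantiles of $w$. Any error of the oracle passes directly into the output.

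We treat the answers as a sample instead. The oracle can withhold $\sigma$ only if the cell contains another point of $X_{w(\sigma)/\kappa}$, which we call a \emph{rival} of $\sigma$. Random constraints eventually isolate $\sigma$ from its rivals, as in Valiant and Vazirani \cite{vv}. The difficulty is that the probability of seeing $\sigma$ depends on the oracle and is unknown.

To avoid computing it, we nest the cells, $S_0\supseteq S_1\supseteq\cdots$, and give $\sigma$ the multiplier $t^j$ if it first appears at level $j$. The sequence $t^j\ind[\sigma\in S_j]$ is a martingale, and the oracle only decides when to stop it. It can delay the stop, at a cost in variance, but we show that it cannot delay long enough to change the mean. This is an inverse-probability estimator, close in spirit to priority sampling \cite{priority} and to Cohen's historic inverse probability estimators \cite{hip}. Nested hash constraints were used for counting in \cite{approxmc2}.

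The adaptive algorithm samples a threshold $u$ and estimates the number of points of $X_u$ in a small random cell. It splits the cell around known solutions, as in Lawler's enumeration \cite{lawler}, and abandons branches at random with a compensating multiplier, as in Russian roulette \cite{kahn,knuth}. The new ingredient is the rule for when a branch may be abandoned. It keeps the relative variance constant and the cost linear in the number of rivals, against every oracle.

\section{The \texttt{Chain-WISH} algorithm and analysis}\label{sec:chain}
Algorithm~\ref{alg:chain} computes one basic estimate. Each of its calls is on a random $i$-cell for some $i$, and no call depends on an earlier answer.

\begin{algorithm}[ht]
\caption{\texttt{Chain-WISH} with last level $L$}\label{alg:chain}
\begin{algorithmic}
\STATE Draw independent random constraints $H_1,\dots,H_L$ and random $6$-cells $P_0,\dots,P_L$.
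\STATE Set $S_0=\Omega$ and $S_j=S_{j-1}\cap H_j$.
\STATE For $j=0,\dots,L$, call the oracle on $S_j$ and on $S_j\cap P_j$. These are the calls of level $j$.
\STATE For each returned configuration $\sigma$, let $J_\sigma$ be the first level at which it is returned.
\STATE Return $Y_L=\sum_\sigma t^{J_\sigma}w(\sigma)$, summed over the distinct returned configurations.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:chain}
For every prime power $q$, every $w:\ff_q^n\to[0,\infty)$ and every $\kappa$-MAX-oracle, an $(\epsilon,\delta)$-estimate of $Z$ can be computed from $O(NB\log\frac1\delta)$ calls made in one round.
\end{theorem}

For the analysis, continue the chain forever, and set $J_\sigma=\infty$ if $\sigma$ is never returned. Let $\Pr^\sigma$ and $\E^\sigma$ refer to the experiment in which each $H_j$ is independently conditioned to contain $\sigma$, while the $P_j$ are unchanged. The first lemma limits how long the oracle can withhold $\sigma$.

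\begin{lemma}\label{lem:delay}
There is an absolute constant $C_1\ge1$ such that $\E^\sigma t^{J_\sigma}\le C_1T(w(\sigma)/\kappa)$ whenever $w(\sigma)>0$.
\end{lemma}
\begin{proof}
Let $R=X_{w(\sigma)/\kappa}\setminus\{\sigma\}$ and $K_j=|S_j\cap R|$. A call on a cell that contains $\sigma$ and is disjoint from $R$ must return $\sigma$. Let $\nu$ be the first $j$ with $K_j\le23$.

We first bound $\nu$. For integers $k\ge0$ put
\[
\phi(k)=\max\{k-1,1\}\le k-1+2\,\ind[k\le1].
\]
Condition on $H_1,\dots,H_j$, and suppose that $K_j=k\ge24$. Then $(\rho k-1)^2\ge(k/3-1)^2\ge2k$. By Lemma~\ref{lem:hash}(c) and Chebyshev's inequality,
\[
{\Pr}^\sigma(K_{j+1}\le1)\le\frac{(1-\rho)k}{(\rho k-1)^2}\le\frac{1-\rho}2 .
\]
Consequently
\[
t\,\E^\sigma\phi(K_{j+1})\le t\big(\rho k-1+(1-\rho)\big)=k-1=\phi(k).
\]
So $t^{j\wedge\nu}\phi(K_{j\wedge\nu})$ is a supermartingale. Since $\phi\ge1$, monotone convergence gives
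\begin{equation}\label{eq:nu}
\E^\sigma t^\nu\le\phi(|R|)\le|R|+1=T(w(\sigma)/\kappa).
\end{equation}

Now condition on $\nu$ and $H_1,\dots,H_\nu$. Call $P_j$ \emph{isolating} if it contains $\sigma$ and is disjoint from $S_\nu\cap R$. By Lemma~\ref{lem:hash}(a), this has probability at least $\rho^6(1-23\rho^6)\ge\eta$, where $\eta=3^{-6}/2$. If $J_\sigma>\nu+l$, then $K_{\nu+l}\ge1$ and none of $P_\nu,\dots,P_{\nu+l}$ is isolating. The first event has probability at most $23\rho^l$ and is independent of the $P_j$. Hence
\[
\E^\sigma t^{J_\sigma-\nu}\le1+(t-1)\sum_{l\ge0}t^l\,{\Pr}^\sigma(J_\sigma>\nu+l)
\le1+46\sum_{l\ge0}(1-\eta)^{l+1}\le1+\frac{46}{\eta}.
\]
Together with \eqref{eq:nu}, this proves the lemma with $C_1=1+46/\eta$.
\end{proof}

\begin{lemma}\label{lem:moments}
For every $\kappa$-MAX-oracle, $Y_L\le Y_\infty$ and
\[
\E Y_\infty=Z,\qquad \Var Y_\infty\le C_1\kappa Z^2,\qquad \E(Y_\infty-Y_L)\le C_1 2^{N-L}Z .
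\]
\end{lemma}
\begin{proof}
Only configurations of positive weight matter. Let $\xi_\sigma=t^{J_\sigma}$ if $J_\sigma<\infty$ and $\xi_\sigma=0$ otherwise, so that $Y_\infty=\sum_\sigma w(\sigma)\xi_\sigma$. Let $\mathcal F_j$ be generated by the descriptions of $H_1,\dots,H_j$ and $P_0,\dots,P_j$. The event $J_\sigma=j$ belongs to $\mathcal F_j$ and implies $\sigma\in S_j$. Thus $\Pr^\sigma(J_\sigma=j)=t^j\Pr(J_\sigma=j)$. Lemma~\ref{lem:delay} now gives
\begin{align*}
\E\xi_\sigma&={\Pr}^\sigma(J_\sigma<\infty)=1,\\
\E\xi_\sigma^2&=\E^\sigma t^{J_\sigma}\le C_1T(w(\sigma)/\kappa),\\
\E\big(\xi_\sigma\ind[J_\sigma>L]\big)&={\Pr}^\sigma(J_\sigma>L)\le C_1q^nt^{-L}\le C_12^{N-L}.
\end{align*}
The first and third lines prove the two claims about expectations.

For the variance, put $\Lambda_j^\sigma=t^j\ind[\sigma\in S_j]$. For $\sigma\ne\tau$, consider the product $\Lambda^\sigma_{j\wedge J_\sigma}\Lambda^\tau_{j\wedge J_\tau}$. From $j$ to $j+1$ it is multiplied by one of
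\[
1,\qquad t\,\ind[\sigma\in H_{j+1}],\qquad t\,\ind[\tau\in H_{j+1}],\qquad t^2\,\ind[\sigma,\tau\in H_{j+1}].
\]
The choice is determined by $\mathcal F_j$, and each factor has conditional mean one. So the product is a nonnegative martingale that starts at $1$. Almost surely every configuration eventually leaves the chain, so its limit is $\xi_\sigma\xi_\tau$. Fatou's lemma gives $\E\xi_\sigma\xi_\tau\le1$, and no covariance is positive. By \eqref{eq:tail},
\[
\Var Y_\infty\le C_1\sum_\sigma w(\sigma)^2\,T(w(\sigma)/\kappa)\le C_1\kappa Z\sum_\sigma w(\sigma)=C_1\kappa Z^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:chain}]
If $B\ge q^n$, call the oracle on every singleton. Otherwise $\log(1/\epsilon)\le N/2$, so
\[
L=\lceil N+\log(16C_1/\epsilon)\rceil=O(N).
\]
Average $\lceil32C_1B\rceil$ independent copies of $Y_L$. By Lemma~\ref{lem:moments} and Chebyshev's inequality, the corresponding average of $Y_\infty$ is within $\epsilon Z/2$ of $Z$ with probability at least $7/8$. By Markov's inequality, the two averages are within $\epsilon Z/2$ of each other with probability at least $7/8$. This gives an $(\epsilon,1/4)$-estimate from $O(NB)$ calls. The median of $O(\log\frac1\delta)$ independent such estimates is an $(\epsilon,\delta)$-estimate.
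\end{proof}

\section{\texttt{Tree-WISH}: integration with adaptive calls}\label{sec:tree}
\texttt{Chain-WISH} spends order $B$ calls at each level. Adaptivity lets all levels share these calls. Algorithm~\ref{alg:tree} first takes a coarse look at $T$, in the manner of \texttt{WISH}, and uses it only as an importance distribution. The subroutine \texttt{Count} is Algorithm~\ref{alg:count}, and $C_3$ is a sufficiently large absolute constant.

\begin{algorithm}[ht]
\caption{\texttt{Tree-WISH}}\label{alg:tree}
\begin{algorithmic}
\STATE Let $h=\lceil\frac12\log_3(2+N/B)\rceil$, and let $L$ be the least multiple of $h$ with $L\ge N$.
\STATE Let $M_0$ be the weight returned on $\Omega$. If $M_0=0$, return $0$. Set $M_L=0$.
\FOR{$i=h,2h,\dots,L-h$}
\STATE Let $M_i$ be the median of the weights returned on three independent random $i$-cells.
\ENDFOR
\STATE For $0<u\le\kappa M_0$, let $i(u)$ be the least $i\in\{h,2h,\dots,L\}$ with $M_i<u/\kappa$.
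\STATE Set $U(u)=t^{i(u)}$ and $W=\int_0^{\kappa M_0}U(u)\,du$.
\STATE Run independent \emph{trials}, stopping as soon as they have used $\lceil C_3t^hB\rceil$ calls in total:
\STATE \quad draw $u$ with density $U(u)/W$, draw a random $i(u)$-cell $S$, and record $W\cdot\texttt{Count}(S,u)$.
\STATE Return the average of the completed trials, or $0$ if there are none.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:tree}
For every prime power $q$, every $w:\ff_q^n\to[0,\infty)$ and every $\kappa$-MAX-oracle, Algorithm~\ref{alg:tree} makes
\[
O\Big(B+\frac{N}{\log(2+N/B)}\Big)
\]
calls and returns an $(\epsilon,1/4)$-estimate of $Z$. The median of $O(\log\frac1\delta)$ runs is an $(\epsilon,\delta)$-estimate. For $\kappa=1$, the same bounds can be achieved with an oracle that reports only the optimal value.
\end{theorem}

We begin with the subroutine. Given $u$, say that a call \emph{hits} if the returned weight is at least $u/\kappa$, and \emph{misses} otherwise. A call on a cell that meets $X_u$ always hits. A call on a cell disjoint from $X_{u/\kappa}$ always misses.

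\texttt{Count} grows a tree of \emph{tasks} $(D,\tau,d,\ell,c)$. Here $D$ is a cell, $\tau\in D$ is a configuration already returned, and $c$ is a multiplier. The counter $d$ is the number of misses on the path from the root, and $\ell$ is the number of these since the last hit on that path. A branch risks being abandoned only when its current run of misses makes up more than half of all its misses.

\begin{algorithm}[ht]
\caption{$\texttt{Count}(S,u)$}\label{alg:count}
\begin{algorithmic}
\STATE Call the oracle on $S$. On a miss, return $0$. Otherwise let $\tau$ be the answer.
\STATE Set $Y=\ind[w(\tau)\ge u]$ and start a queue with the task $(S,\tau,0,0,1)$.
\WHILE{the queue is nonempty}
\STATE Remove the first task $(D,\tau,d,\ell,c)$ and draw a fresh random constraint $H$.
\STATE Of $D\cap H$ and $D\setminus H$, let $D^+$ be the one containing $\tau$, and let $D^-$ be the other.
\STATE Call the oracle on $D^-$.
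\IF{the call hits, with answer $\tau'$,}
\STATE Add $c\,\ind[w(\tau')\ge u]$ to $Y$. Append $(D^+,\tau,d,0,c)$ and $(D^-,\tau',d,0,c)$.
\ELSIF{$2(\ell+1)\le d+1$}
\STATE Append $(D^+,\tau,d+1,\ell+1,c)$.
\ELSE
\STATE Toss a coin. With probability $4/5$, append $(D^+,\tau,d+1,\ell+1,5c/4)$.
\ENDIF
\ENDWHILE
\STATE Return $Y$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:count}
There is an absolute constant $C_2\ge1$ such that, for every cell $S$ and every $u>0$, the output of $\texttt{Count}(S,u)$ satisfies
\[
\E Y=|S\cap X_u|,\qquad \E Y^2\le C_2|S\cap X_u|^2 .
\]
The expected number of calls is at most $1+34|S\cap X_{u/\kappa}|$.
\end{lemma}
\begin{proof}
If the first call misses, then $S\cap X_u$ is empty and the claims hold. Assume that it hits. A \emph{step} is one iteration of the loop.

\emph{Number of calls.} Let $R=S\cap X_{u/\kappa}$ and $K=|R|$. The \emph{load} of a task is $k=|D\cap R|\ge1$. A step is \emph{crowded} if its task has load at least two. The cells in the queue are always disjoint. By Lemma~\ref{lem:hash}(b), a crowded step divides $D\cap R$ into two nonempty parts with conditional probability at least $4/9$. There can be at most $K-1$ such divisions. So the expected number of crowded steps is at most $9K/4$.

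A task of load one always produces a miss. It has at most one child, again of load one. Call a maximal path of such tasks a \emph{tail}. Different tails contain different points of $R$, so there are at most $K$ of them. If a tail starts with counter $d$, each of its steps after the $d$th tosses a coin. Its expected length is therefore at most $d+5$.

It remains to bound the sum of the initial counters of the tails. Every miss counted in this sum occurs at a crowded step, and a step of load $k$ has at most $k$ tails below it. So the sum is at most the total load of the crowded steps that miss. Writing $k^-=|D^-\cap R|$, we have
\[
k\le6k^-+k\,\ind[k^-<k/6].
\]
A miss discards $D^-$ permanently, so the first terms add up to at most $6K$. Since $1/3\le\rho\le1/2$, the event $k^-<k/6$ implies that $|D\cap R\cap H|$ differs from $\rho k$ by more than $k/6$. The variance is at most $k/4$, so this has conditional probability at most $9/k$. Thus the second term has conditional expectation at most $9$ at each crowded step. In total, the expected number of calls is at most
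\[
1+\tfrac94K+5K+6K+\tfrac{81}4K\le1+34K .
\]
In particular, the procedure stops almost surely.

\emph{Moments.} Generate first the infinite tree in which every coin toss lets the task continue. Then toss the coins independently to prune it. Fix $\sigma\in S\cap X_u$. No call on a cell containing $\sigma$ misses, so the tasks of the infinite tree whose cells contain $\sigma$ form an infinite path.

Until $\sigma$ is returned, each step on this path separates it from the current $\tau$ with conditional probability at least $4/9$. When this happens, the call hits and the cell containing $\sigma$ becomes strictly smaller. Since $S$ is finite, $\sigma$ is almost surely returned. From then on it is the known configuration of its task, and it is never returned again.

Let $G$ be the number of coin tosses on the path before $\sigma$ is returned. Given the infinite tree, the contribution $Y_\sigma$ of $\sigma$ to $Y$ is $(5/4)^G$ with probability $(4/5)^G$, and zero otherwise. Hence $\E Y_\sigma=1$ and $\E Y_\sigma^2=\E(5/4)^G$.

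Let $E_d$ be the event that the $d$th miss on the path occurs before $\sigma$ is returned and causes a toss. On $E_d$, the $\lfloor d/2\rfloor$ steps that follow the $\lceil d/2\rceil$th miss are all misses. Each has conditional probability at most $5/9$, so $\Pr(E_d)\le(5/9)^{\lfloor d/2\rfloor}$. If $G\ge1$, then $E_d$ holds for some $d\ge G$. Therefore
\[
\E Y_\sigma^2\le1+\sum_{d\ge1}(5/4)^d(5/9)^{\lfloor d/2\rfloor}=:C_2,
\]
which is finite because $(5/4)^2(5/9)=125/144<1$. Since $Y=\sum_{\sigma\in S\cap X_u}Y_\sigma$, linearity gives the mean and the Cauchy--Schwarz inequality gives the second moment.
\end{proof}

Next we analyze the importance distribution. Assume $M_0>0$, since otherwise $Z=0$. In the rest of this section integrals are over $(0,\kappa M_0]$. The function $T$ vanishes beyond this interval. Define
\[
V=\int\frac{T(u)^2}{U(u)}\,du .
\]

\begin{lemma}\label{lem:coarse}
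$\E W\le8t^h\kappa Z$ and $\E V\le8Z$.
\end{lemma}
\begin{proof}
Fix $u\le\kappa M_0$ and let $x=T(u/\kappa)$. The first answer shows that $x\ge1$. If $i(u)=j+h$ with $j>0$, then at least two of the three $j$-cells meet $X_{u/\kappa}$. By Lemma~\ref{lem:hash}(a),
\[
\Pr(i(u)=j+h)\le\min\{1,3x^2t^{-2j}\}.
\]
This also holds for $j=0$. Splitting the sum at $t^j=x$, we get
\[
\E U(u)\le t^h\sum_{j\ge0}\min\{t^j,3x^2t^{-j}\}\le8t^hx .
\]
Now let $y=T(u)$, and suppose that $y\ge1$. If $i(u)=j<L$, then at least two of the three $j$-cells are disjoint from $X_u$. So $\Pr(i(u)=j)\le\min\{1,3t^{2j}/y^2\}$. This also holds for $j=L$, because $t^L\ge q^n\ge y$. Hence
\[
\E\frac1{U(u)}\le\sum_{j\ge0}\min\{t^{-j},3t^j/y^2\}\le\frac8y .
\]
Both claims follow by integration and \eqref{eq:tail}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tree}]
By Lemma~\ref{lem:coarse} and Markov's inequality, with probability at least $7/8$,
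\[
W\le128t^h\kappa Z\qquad\text{and}\qquad V\le128Z.
\]
Condition on values of the $M_i$ for which this holds. The Cauchy--Schwarz inequality gives $Z^2\le WV$, so also $W\ge Z/128$.

Let $F_1,F_2,\dots$ be the values recorded by an unlimited sequence of trials. Given $u$, the variable $|S\cap X_u|$ has mean $T(u)/U(u)$ and variance at most that mean. By Lemma~\ref{lem:count},
\begin{align*}
\E F_1&=W\int\frac{U}{W}\cdot\frac TU\,du=Z,\\
\E F_1^2&\le C_2W^2\int\frac UW\Big(\frac TU+\frac{T^2}{U^2}\Big)du=C_2W(Z+V)\le129C_2WZ .
\end{align*}
The expected number of calls in a trial is at most
\[
1+34\int\frac{U(u)}W\cdot\frac{T(u/\kappa)}{U(u)}\,du\le1+\frac{34\kappa Z}{W}.
\]
So a large $W$ makes trials noisy but cheap, and a small $W$ makes them costly but accurate.

Put $m_0=\lceil16\cdot129\,C_2W/(\epsilon^2Z)\rceil$. This is $O(W/(\epsilon^2Z))$ because $W\ge Z/128$. The expected cost of the first $m_0$ trials is
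\[
O\big((W/Z+\kappa)/\epsilon^2\big)=O(t^hB).
\]
If $C_3$ is large enough, these trials are all completed with probability at least $15/16$.

The number of completed trials may be correlated with their values, so we bound all later averages at once. The averages $\bar F_m=(F_1+\dots+F_m)/m$ form a reverse martingale. Doob's maximal inequality gives
\[
\Pr\Big(\sup_{m\ge m_0}|\bar F_m-Z|>\epsilon Z\Big)\le\frac{\Var F_1}{m_0\epsilon^2Z^2}\le\frac1{16}.
\]
The total failure probability is at most $1/8+1/16+1/16=1/4$, and taking medians reduces it to $\delta$.

The algorithm makes $O(N/h+t^hB)$ calls. We have $t^h\le3\sqrt{2+N/B}$, and $\sqrt{2+x}=O(1+x/\log(2+x))$ for $x>0$. This gives the stated bound.

Finally, let $\kappa=1$. Every hit then adds its multiplier to $Y$, and $\tau$ is used only to decide which part is $D^+$. Ask instead for the optimal values on both parts of $D$. If both are at least $u$, the step is a hit wherever $\tau$ lies, and the two children get identical counters and multipliers. If only one is at least $u$, that part is $D^+$ and the step is a miss. So values alone reproduce the distribution of \texttt{Count}, with at most twice as many calls. The rest of Algorithm~\ref{alg:tree} uses only values.
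\end{proof}

\section{Lower bounds on the number of calls}\label{sec:lower}
In this section the algorithm may call the oracle on \emph{any} subset of $\Omega$. In particular, it can evaluate $w$ at a point with one call.

\begin{theorem}\label{thm:lower}
There are absolute constants $c,N_0>0$ such that the following holds when $N\ge N_0$ and $B\log\frac1\delta\le q^{n/2}$. Suppose that a randomized algorithm makes at most $Q$ calls and returns an $(\epsilon,\delta)$-estimate for every $w$ and every $\kappa$-MAX-oracle. Then
\begin{enumerate}
\item[(a)] $Q\ge cB\log\frac1\delta$;
\item[(b)] $Q\ge cNB\log\frac1\delta$ if all calls are made in one round;
\item[(c)] $Q\ge cN/\log(2+N/B)$.
\end{enumerate}
\end{theorem}

The proofs reduce to distinguishing two biased coins, as in lower bounds for estimating an average \cite{ceg}. Part (b) also averages over scales, a method from nonadaptive group testing \cite{bchho,bshouty}. For constant $\kappa,\epsilon,\delta$, it recovers the $\Omega(N)$ bound of \cite{bchho}. We use the following standard testing argument.

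\begin{lemma}\label{lem:test}
Let $\Pr_0,\Pr_1$ be distributions on pairs consisting of a weight function and a $\kappa$-MAX-oracle for it. Suppose that $z_1\ge(1+9\epsilon)z_0>0$, and that
\[
{\Pr}_\theta(|Z-z_\theta|>\epsilon z_\theta/4)\le\delta/4\qquad(\theta=0,1).
\]
If a random variable determines the output of an algorithm as in Theorem~\ref{thm:lower}, then the Kullback--Leibler divergence of its law under $\Pr_0$ from its law under $\Pr_1$ is $\Omega(\log\frac1\delta)$.
\end{lemma}
\begin{proof}
For $\epsilon\le1/2$,
\[
\frac{(1+\epsilon)(1+\epsilon/4)}{(1-\epsilon)(1-\epsilon/4)}\le(1+4\epsilon)(1+\epsilon)<1+9\epsilon .
\]
So comparing the output with a fixed threshold identifies $\theta$, with error at most $\delta'=5\delta/4\le5/16$ under either distribution. By data processing, the divergence is at least $(1-2\delta')\ln\frac{1-\delta'}{\delta'}=\Omega(\log\frac1\delta)$.
\end{proof}

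We also need the following bound. If $\gamma_1=(1+20\epsilon)\gamma_0\le1/2$, then
\begin{equation}\label{eq:kl}
\mathrm{KL}\big(\mathrm{Ber}(\gamma_0)\,\|\,\mathrm{Ber}(\gamma_1)\big)\le\frac{(\gamma_1-\gamma_0)^2}{\gamma_1(1-\gamma_1)}\le800\epsilon^2\gamma_0 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix an order on $\Omega$. The algorithm's random bits are included in all the observations below. Their law does not depend on $\theta$.

For (a) and (b), let $\pi=2^{-j}$ for an integer $5\le j\le N/4$. Give the configurations independent types. A configuration is \emph{light} with probability $\pi$. If it is not light, it is \emph{heavy} with probability $\gamma_\theta=\pi(1+20\theta\epsilon)/\kappa\le11/32$, and \emph{null} otherwise. The three types have weights $1$, $\kappa$ and $0$. On a set $S$, the oracle returns the first light point. If there is none, it returns the first heavy point, and failing that the weight $0$. This is a $\kappa$-MAX-oracle.

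The mean of $Z$ is
\[
z_\theta=\pi q^n\big(1+(1-\pi)(1+20\theta\epsilon)\big)\ge2^{3N/4},
\]
and $z_1/z_0=1+20\epsilon\frac{1-\pi}{2-\pi}\ge1+9\epsilon$. The variable $Z/\kappa$ is a sum of independent variables in $[0,1]$. By the Chernoff bound and the assumption on $B$,
\[
{\Pr}_\theta(|Z-z_\theta|>\epsilon z_\theta/4)\le2e^{-z_\theta/(48B)}\le2e^{-2^{N/4}\log(1/\delta)/48}\le\delta/4
\]
if $N_0$ is large. So Lemma~\ref{lem:test} applies for every $j$. By \eqref{eq:kl}, learning the type of one configuration contributes divergence at most $800\pi/B$, whether or not it is already known not to be light.

(a) Simulate a call on $S$ by reading the types of its points in order, until a light point is found or $S$ is exhausted. Each previously unread point is light with probability $\pi$. So a call reads at most $1/\pi$ new types in expectation. By the chain rule, the divergence of everything read is at most $800Q/B$. Lemma~\ref{lem:test} gives (a).

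(b) The random bits determine the queried sets $S_1,\dots,S_Q$. Reveal the set of light points, whose law does not depend on $\theta$. Then reveal all types in each $S_i$ that has no light point. This determines all answers, and its divergence is at most
\[
\frac{800}{B}\,\E\sum_{i=1}^Q\pi|S_i|\,e^{-\pi|S_i|}.
\]
Since $ye^{-y}\le\min\{y,1/y\}$, we have $\sum_j2^{-j}xe^{-2^{-j}x}\le4$ for every $x\ge0$. There are $\Omega(N)$ choices of $j$, so for one of them the divergence is $O(Q/(NB))$. Lemma~\ref{lem:test} gives (b).

(c) Put $x=N/B$. If $x$ is bounded by an absolute constant, (c) follows from (a). So assume that $x$ is sufficiently large. We may also take $\delta=1/4$. Let
\[
g=\lceil x\rceil,\qquad m=\lfloor N/\log g\rfloor,\qquad \Gamma=\epsilon^2m/1000 .
\]
Then $\epsilon^2m\ge m/B\ge x/(2\log g)$ and $\epsilon^2m\le\epsilon^2N=\kappa x$. For large $x$ it follows that $\Gamma\ge22$ and $1+\Gamma\le\kappa g$.

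Choose disjoint \emph{layers} $\Omega_1,\dots,\Omega_m\subseteq\Omega$ with $|\Omega_k|=g^{m-k}$. They fit because $g^m\le q^n$. Draw independent bits $y_1,\dots,y_m$ with mean $\gamma_\theta=(1+20\theta\epsilon)/\Gamma\le1/2$. Set $w=g^k(1+\Gamma y_k)$ on $\Omega_k$, and $w=0$ outside the layers.

On a set $S$, the oracle returns the first point of $S\cap\Omega_k$, for the largest $k$ such that this set is nonempty. If there is no such $k$, it returns the weight $0$. The weight is constant on $\Omega_k$ and at least $g^k$, while lower layers have weight at most $g^{k-1}(1+\Gamma)\le\kappa g^k$. So this is a $\kappa$-MAX-oracle. Each call reveals at most one bit $y_k$, whose index is determined by $S$.

Here $Z=g^m(m+\Gamma\sum_ky_k)$. Its mean is $z_\theta=g^mm(2+20\theta\epsilon)$, and its variance is at most $11g^{2m}m\Gamma$. Thus $z_1/z_0=1+10\epsilon$, and Chebyshev's inequality gives
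\[
{\Pr}_\theta(|Z-z_\theta|>\epsilon z_\theta/4)\le\frac{44\Gamma}{\epsilon^2m}<\frac1{16}.
\]
By \eqref{eq:kl} and the chain rule, the answers have divergence at most $800Q\epsilon^2/\Gamma=O(Q/m)$. Lemma~\ref{lem:test} gives $Q=\Omega(m)=\Omega(N/\log(2+N/B))$.
\end{proof}

\section{Conclusion}
Approximate optimization under the constraints of \cite{mmp} suffices for discrete integration to any accuracy. The oracle's ratio and the target error enter the optimal number of calls only through $\kappa/\epsilon^2$, both in one round and with adaptivity.

We have not optimized the absolute constants, which are large, and we have not tested the algorithms with a solver. Two questions remain open. One is the optimal dependence on $\delta$ for adaptive algorithms when $B<N$. The other is the number of rounds needed to reach the adaptive bound.

\end{document}
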